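\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\p}{\partial}
\newcommand{\e}{\varepsilon}
\newcommand{\de}{\delta}
\newcommand{\te}{\theta}
\newcommand{\la}{\lambda}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\T}{\mathbb T}
\newcommand{\VV}{\mathcal V}
\newcommand{\HH}{\mathcal H}
\newcommand{\EE}{\mathcal E}
\newcommand{\NN}{\mathcal N}
\newcommand{\WW}{\mathcal W}
\newcommand{\MM}{\mathcal M}
\newcommand{\DD}{\mathcal D}
\newcommand{\LL}{\mathcal L}
\newcommand{\aA}{\mathcal A}
\newcommand{\BB}{\mathcal B}
\newcommand{\RR}{\mathcal R}
\newcommand{\bb}{\mathfrak b}
\newcommand{\hh}{\mathsf h}
\newcommand{\lag}{\langle}
\newcommand{\rag}{\rangle}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\diver}{\operatorname{div}}
\newcommand{\curl}{\operatorname{curl}}

\theoremstyle{plain}
\newtheorem*{mta}{Theorem A}
\newtheorem*{mtb}{Theorem B}
\newtheorem*{cor}{Corollary}
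\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}
\title{The attainable set of the thermally controlled 3D primitive equations without vertical viscosity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the periodic 3D primitive equations with positive horizontal viscosity, smooth data, and a control acting on six Fourier modes of the temperature. We ask which states can be approached without the help of the vertical viscosity $\mu$.

For $\mu=0$, we compute the closure in $H^s$ of the set attainable at time~$T$. It is the whole space if $0\le s\le1/2$. If $s>1/2$, it is a convex set defined by two inequalities: on the top and on the bottom of the fluid, the total variation of the absolute vorticity may exceed its initial value by at most $T$ times the $L^1$-norm of the curl of the body force. (One more condition appears when the initial value and the curl both vanish.) This gives an explicit minimal control time.

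For $\mu>0$, the system is approximately controllable in every $H^s$, and the same conditions determine the cost, measured by the $L^1(0,T;H^4)$-norm of the velocity. Except for at most two borderline values of the accuracy, this cost is bounded, of order $\mu^{-1/2}$, or of order $\mu^{-1}$ as $\mu\to0$.
\end{abstract}

\tableofcontents
\setcounter{section}{-1}

\section{Introduction}\label{S:0}

The {\it 3D primitive equations} (PEs) govern large-scale flows of the ocean and the atmosphere in the hydrostatic approximation. We study them in the form
\begin{gather}
\p_tv-\nu\Delta v-\mu\p_{zz}v+\lag v,\nabla\rag v+w\,\p_zv+fv^\bot+\nabla p=h_1,\label{0.1}\\
\p_zp+\te=0,\qquad \diver v+\p_zw=0,\label{0.2}\\
\p_t\te+L_2\te+\lag v,\nabla\rag\te+w\,\p_z\te=h_2+\eta.\label{0.3}
\end{gather}
Here $(x,z)\in\T^2\times\T$ with $\T=\R/2\pi\Z$, the operators $\nabla,\diver,\Delta$ act in $x=(x_1,x_2)$, and $L_2=-\nu_2\Delta-\mu_2\p_{zz}$. The horizontal velocity $v$ and the pressure $p$ are even in $z$, while the vertical velocity $w$ and the temperature $\te$ are odd. The fluid thus fills the layer between the planes $z=0$ and $z=\pi$, which we call the {\it lids}. Throughout the paper,
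$$\nu>0,\qquad \mu,\nu_2,\mu_2\ge0,\qquad f\in\R.$$
Strong solutions are global in the fully dissipative case~\cite{CT07}; see~\cite{CLT16} for the case of horizontal dissipation only. We shall not need these results.

The state $u=(v,\te)$ belongs to the space $\VV$ of smooth states, or to its closure $H^s$ in the Sobolev space of order $s$ (see Section~\ref{S:1}). We fix an initial state $u_0=(v_0,\te_0)\in\VV$ and a time-independent source $h=(h_1,h_2)\in\VV$. A {\it control} is a piecewise constant function $\eta(t)$ with values in the six-dimensional space
$$\HH=\operatorname{span}\{\sin z,\ \sin2z,\ \cos x_i\sin z,\ \sin x_i\sin z:\ i=1,2\}.$$
A {\it trajectory} is a $\VV$-valued solution corresponding to a control. The {\it attainable set} $\aA_T$ consists of the values $u(T)$ of the trajectories on $[0,T]$ issued from $u_0$.

When all four dissipation coefficients are positive, Boulvard, Gao, and Nersesyan~\cite{BGN23} proved approximate controllability in $L^2$ by ten temperature modes. To reach the $H^1$-norm, they also forced the velocity. In their saturation argument, the rotational velocity modes appear with the vertical profiles $\cos pz-\cos qz$, $p\equiv q\pmod 2$, and single modes are obtained only as weak limits. All these profiles vanish on the lids. There is a physical reason for this: buoyancy is absent from the vorticity equation on a lid, and the vorticity of the interior enters that equation only through the vertical viscosity. This suggests the following question. {\it Which states can be produced by heating without the help of the vertical viscosity, and at what cost can the others be produced?}

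To state the answer, let $\gamma_jv=v(\cdot,j\pi)$, $j=0,1$, be the traces on the lids. For $u\in H^s$ with $s>1/2$, set
$$\Gamma_j(u)=\|f+\curl\gamma_jv\|_{\rm var}\in[0,+\infty],\qquad G_j=\|\curl\gamma_jh_1\|_{L^1}.$$
Thus $\Gamma_j(u)$ is the total variation of the {\it absolute vorticity} on the lid $j$. We call this lid {\it degenerate} if $\Gamma_j(u_0)=G_j=0$, which is possible only when $f=0$. Define
\begin{align*}
\BB_T^s&=\bigl\{u\in H^s:\ \Gamma_j(u)\le\Gamma_j(u_0)+TG_j,\ \ j=0,1\bigr\},\\
\RR_T^s&=\Bigl\{u\in\BB_T^s:\ \int_{\T^2}\gamma_j(v-v_0-Th_1)\dd x=0\ \text{ for every degenerate }j\Bigr\}.
\end{align*}
The two sets coincide if $f\ne0$.

\begin{mta}
Let $\mu=0$ and $T>0$. The closure of $\aA_T$ in $H^s$ is equal to $H^s$ if $0\le s\le1/2$, and to $\RR_T^s$ if $s>1/2$.
\end{mta}

The inclusion $\aA_T\subset\RR^s_T$ is elementary and holds for any smooth heat source. The content of the theorem is that there is no other obstruction, so that six modes achieve everything that arbitrary heating can. The minimal time can be read off immediately.

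\begin{cor}
Let $\mu=0$ and $s>1/2$, and suppose that neither lid is degenerate. A state $u_1\in H^s$ belongs to the $H^s$-closure of $\aA_T$, $T>0$, if and only if
$$T\ge\max_{j=0,1}\frac{(\Gamma_j(u_1)-\Gamma_j(u_0))^+}{G_j},$$
where $0/0=0$ and $c/0=+\infty$ for $c>0$.
\end{cor}

For example, let $f\neq0$, $h_1=0$, and $v_0=0$. We always have $\Gamma_j(u)\ge4\pi^2|f|$, with equality exactly when the absolute vorticity has the sign of $f$. Hence the states that can be approached from rest, in any time, are precisely those satisfying the classical inertial stability condition $f(f+\curl v)\ge0$ on both lids.

Our second result concerns the case $\mu>0$, which includes the system of~\cite{BGN23}. Fix $T,\e>0$, $s>1/2$, and $u_1\in H^s$. We measure the cost of a trajectory by
$$J(u)=\int_0^T\|v(t)\|_{H^4}\dd t.$$
Let $\mathcal C(\mu)$ be the infimum of $J(u)$ over the trajectories issued from $u_0$ such that $\|u(T)-u_1\|_{H^s}<\e$. Let $d_\BB\le d_\RR$ be the $H^s$-distances from $u_1$ to $\BB_T^s$ and $\RR_T^s$.

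\begin{mtb}
For any $\mu>0$, the set $\aA_T$ is dense in $H^s$. Moreover, the following holds as $\mu\to0^+$, all other data being fixed.
\begin{itemize}
\item[\rm(a)] If $d_\RR<\e$, then one control steers the system to the $\e$-neighbourhood of $u_1$ for all small $\mu$, and $\mathcal C(\mu)$ is bounded.
\item[\rm(b)] If $d_\BB<\e<d_\RR$, then $\mathcal C(\mu)\asymp\mu^{-1/2}$.
\item[\rm(c)] If $\e<d_\BB$, then $\mathcal C(\mu)\asymp\mu^{-1}$.
\end{itemize}
\end{mtb}

Case (b) occurs, for instance, when $f=0$, $h=0$, $u_0=0$, the target velocity is $(\cos z,0)$, and $\e$ is small. We emphasize that $J$ is a norm of the velocity; we do not estimate norms of the control. The question in~\cite{BGN23} about $H^1$-saturating spaces of temperature modes is answered in Remark~\ref{R:5.1}: no such space exists, although the system is approximately controllable in $H^1$.

The control of fluids by finitely many modes goes back to Agrachev and Sarychev~\cite{AS05,AS06} and, in dimension three, to Shirikyan~\cite{Shi06}. Its formulation through large controls on short intervals is developed by Glatt-Holtz, Herzog, and Mattingly~\cite{GHM18}. Lin, Liu, and Lu~\cite{LLL26} recently proved exponential mixing, with a stationary measure of full support in $H^1$, for the fully viscous PEs with a degenerate noise in the velocity equation. For the 2D Boussinesq system, global approximate controllability by a localized heat source is due to Nersesyan and Rissel~\cite{NR24} on the torus and to Rissel~\cite{Ris24} in a channel. In the latter paper, too, the vorticity created by a large temperature vanishes on the walls. The conservation form of the vorticity equation under heating is classical~\cite{HM87}, and Kelvin's theorem is a known obstruction to boundary controllability of the Euler system~\cite{Cor96}. We do not know of an earlier controllability result for the PEs without vertical viscosity, or of an exact description of a proper attainable set for a fluid driven by finitely many modes.

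The proof has two parts. We first show that, in the limit of large controls, one can prescribe everything except the divergence-free parts of the two traces. The three pulses and the commutator used here are those of~\cite{BGN23}. We justify them by a weighted estimate that needs only horizontal viscosity. On each lid there remains a 2D Navier--Stokes system whose vorticity is also transported by a gradient field of our choice. Gradient fields generate the flows of all vector fields; we borrow this idea from the work of Beauchard and Pozzoli~\cite{BP24} on the Schr\"odinger equation (see also~\cite{KPS25} for orbits of densities under Hamiltonian flows). We use these flows to rearrange the vorticity, to wind it around the torus, and to keep its positive and negative parts apart while the body force increases them.

The paper is organized as follows. Section~\ref{S:1} contains the functional setting, a perturbative result, and the a priori bounds on the lids. In Section~\ref{S:2}, the problem is reduced to the lids, and in Section~\ref{S:3}, the lid system is studied. Theorems~A and~B are proved in Section~\ref{S:4}. The saturation computations are carried out in Section~\ref{S:5}, and the perturbative result is established in Section~\ref{S:6}.

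\subsubsection*{Notation}

We write $\|\cdot\|_s$ and $\lag\cdot,\cdot\rag_s$ for the Sobolev norms and scalar products on $\T^3$ or~$\T^2$. For a planar field $a$, we set $a^\bot=(-a_2,a_1)$, $\curl a=\p_1a_2-\p_2a_1$, and $\rho(a)=f+\curl a$. The Leray projection on $\T^2$ is denoted by $P$. Its kernel is the space of gradients of periodic functions, and it preserves constants. Spaces of smooth functions carry the $C^\infty$ topology. For such functions, $O(\cdot)$ is understood in every Sobolev norm, uniformly in time. A piecewise smooth curve has finitely many pieces, each smooth up to its endpoints.

\section{Preliminaries on primitive equations}\label{S:1}

Let $\VV=\VV_1\times\VV_2$, where $\VV_2$ is the space of smooth functions on $\T^3$ that are odd in $z$, and $\VV_1$ is the space of smooth fields $v:\T^3\to\R^2$ that are even in $z$ and satisfy $\int_\T\diver v\dd z=0$ and $\int_{\T^3}v=0$. Let $\Pi$ be the $L^2$-orthogonal projection onto the closure of $\VV_1$. If $F$ is even and has zero mean, then $F-\Pi F$ is the gradient of a function of $x$. We set
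$$W(v)=-\int_0^z\diver v,\quad B(v,\phi)=\lag v,\nabla\rag\phi+W(v)\p_z\phi,\quad K\te=-\Pi\int_0^z\nabla\te.$$
After elimination of $w$ and $p$, system \eqref{0.1}--\eqref{0.3} reads
\begin{equation}\label{1.1}
\dot u+A(u)=h+(0,\eta),
\end{equation}
where
$$A(u)=\bigl(-\nu\Delta v-\mu\p_{zz}v+\Pi(B(v,v)+fv^\bot)+K\te,\ \ L_2\te+B(v,\te)\bigr).$$
The following result is proved in Section~\ref{S:6}.

\begin{proposition}\label{P:1.1}
Let $k\ge4$ be an integer, let $\kappa\ge1$, and put $|u|_\kappa^2=\|v\|_k^2+\kappa^{-1}\|\te\|_k^2$. Let $\eta$ be a control, let $\bar u=(\bar v,\bar\te):[0,\tau]\to\VV$ be continuous and piecewise smooth, and let $r=\dot{\bar u}+A(\bar u)-h-(0,\eta)$ be its residual. There is $C_k$, depending only on $k$ and $\nu$, with the following property. For $u_*\in\VV$, set
\begin{gather*}
\Lambda=C_k\int_0^\tau\bigl(\kappa+\|\bar v\|_{k+1}^2+\kappa^{-1}\|\bar\te\|_{k+1}^2\bigr)\dd t,\\
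d=e^\Lambda\Bigl(|u_*-\bar u(0)|_\kappa+\int_0^\tau|r|_\kappa\dd t\Bigr).
\end{gather*}
If $d<1$, then \eqref{1.1} has a unique solution $u:[0,\tau]\to\VV$ issued from $u_*$, and $|u(t)-\bar u(t)|_\kappa\le d$ on $[0,\tau]$.
\end{proposition}

For a curve $a(t)$ of smooth vector fields on $\T^2$, define
$$\LL_j(a)=P\bigl(\dot a+\rho(a)a^\bot-\nu\Delta a-\gamma_jh_1\bigr).$$
The function $W(v)$ is odd and periodic, so it vanishes on the lids. Furthermore, $\gamma_jK\te$ is a gradient, and $\lag a,\nabla\rag a=\frac12\nabla|a|^2+(\curl a)a^\bot$. Therefore, for any smooth curve $u$ in $\VV$, the velocity component $e_1$ of $\dot u+A(u)-h$ satisfies
\begin{equation}\label{1.2}
P\gamma_je_1=\LL_j(\gamma_jv)-\mu P\gamma_j\p_{zz}v.
\end{equation}

\begin{lemma}\label{L:1.2}
There is an absolute constant $C$ such that any trajectory on $[0,T]$ issued from $u_0$ satisfies
\begin{equation}\label{1.3}
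\Gamma_j(u(t))\le\Gamma_j(u_0)+tG_j+C\mu J(u),\qquad t\in[0,T].
\end{equation}
If the lid $j$ is degenerate, then also
\begin{equation}\label{1.4}
\Bigl|\int_{\T^2}\gamma_j(v(T)-v_0-Th_1)\dd x\Bigr|\le C\mu J(u)(1+J(u)).
\end{equation}
\end{lemma}

\begin{proof}
Let $a=\gamma_jv$ and $\rho=\rho(a)$. The left-hand side of \eqref{1.2} is zero. Taking the curl and the integral, we get
\begin{gather*}
\p_t\rho+\diver(\rho a)-\nu\Delta\rho=\curl\gamma_j(h_1+\mu\p_{zz}v),\\
\frac{\mathrm d}{\mathrm dt}\int_{\T^2}a=\int_{\T^2}\bigl(\gamma_j(h_1+\mu\p_{zz}v)-\rho a^\bot\bigr).
\end{gather*}
The homogeneous version of the first equation preserves positivity and mass, so it does not increase the $L^1$-norm. The Duhamel formula and the trace inequality give \eqref{1.3}. On a degenerate lid, \eqref{1.3} implies $|\int\rho a^\bot|\le C\mu J(u)\|v\|_4$, and \eqref{1.4} follows from the second equation.
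\end{proof}

\section{Reduction to the lids}\label{S:2}

\subsection{Formulation of the result}

The next theorem allows us to disregard both the temperature and the interior of the fluid.

\begin{theorem}\label{T:2.1}
Let $T>0$ and $u_1=(v_1,\te_1)\in\VV$. For $j=0,1$, let $a^j$ be a piecewise smooth curve of smooth vector fields on $\T^2$ such that $Pa^j$ is continuous on $[0,T]$ and
$$Pa^j(0)=P\gamma_jv_0,\qquad Pa^j(T)=P\gamma_jv_1.$$
Set $F^j=\LL_j(a^j)$, and assume that either $\mu>0$ or $F^0=F^1=0$. Then there are trajectories $u^n$ on $[0,T]$ issued from $u_0$ such that $u^n(T)\to u_1$ in $\VV$ and
\begin{equation}\label{2.1}
\limsup_{n\to\infty}J(u^n)\le C\sum_{j=0,1}\int_0^T\bigl(\|a^j\|_4+\mu^{-1}\|F^j\|_4\bigr)\dd t.
\end{equation}
Here $C$ is an absolute constant, and the terms with $F^j$ are omitted if $\mu=0$.
\end{theorem}

\subsection{Free directions}

For $u,u'\in\VV$ and $t,c\ge0$, we write $u\overset{t,c}\leadsto u'$ if there are trajectories $u^n$ on intervals $[0,t_n]$, issued from $u$, such that
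$$t_n\to t,\qquad u^n(t_n)\to u'\text{ in }\VV,\qquad\limsup J(u^n)\le c,$$
the cost being computed over $[0,t_n]$. When $t=c=0$, we write $u\leadsto u'$. This relation has the following properties.
\begin{itemize}
\item[(P1)] For fixed $u$, it is closed with respect to $(t,c,u')$.
\item[(P2)] It is transitive, with addition of times and costs.
\item[(P3)] Let $u\overset{t_n,c}\leadsto u_n'$, where $t_n<T$, $t_n\to T$, and $u'_n\to u'$. Then $u\overset{T,c}\leadsto u'$, and the trajectories can be chosen of duration exactly $T$.
\end{itemize}
Indeed, (P1) is a diagonal argument. Property (P2) follows from the continuous dependence on the initial state, which is Proposition~\ref{P:1.1} with $r=0$. For (P3), we use the zero control during the short remaining time and apply Proposition~\ref{P:1.1} with $\bar u\equiv u'$.

Let $\EE$ be the set of {\it free directions}, that is, of those $e\in\VV$ for which $u\leadsto u+\la e$ for all $u\in\VV$ and $\la\in\R$. By (P1) and (P2), it is a closed subspace of $\VV$. We put $\EE_1=\{\zeta:(\zeta,0)\in\EE\}$ and $\EE_2=\{\xi:(0,\xi)\in\EE\}$, and define
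\begin{align*}
\bb_1(\zeta,\zeta')&=\Pi\bigl(B(\zeta,\zeta')+B(\zeta',\zeta)\bigr),\\
\bb_2(\xi,\xi')&=B(K\xi,\xi')-B(K\xi',\xi).
\end{align*}

\begin{lemma}\label{L:2.2}
\begin{itemize}
\item[\rm(a)] $\HH\subset\EE_2$.
\item[\rm(b)] If $\xi,\xi'\in\EE_2$, then $\bb_2(\xi,\xi')\in\EE_2$.
\item[\rm(c)] If $\EE_2=\VV_2$, then $K\VV_2\subset\EE_1$.
\item[\rm(d)] If $\zeta$, $\zeta'$, and $\Pi B(\zeta,\zeta)$ belong to $\EE_1$, then so does $\bb_1(\zeta,\zeta')$.
\end{itemize}
\end{lemma}

\begin{proof}
Fix $u=(v,\te)\in\VV$. We apply Proposition~\ref{P:1.1} on $[0,\de]$, with any $k\ge4$, to three curves $\bar u$, and let $\de\to0^+$. In each case $u_*=\bar u(0)$ and $\Lambda$ stays bounded. We write $t'=t/\de$.

{\it Step 1. Proof of} (a). For $\xi\in\HH$, take $\eta=\de^{-1}\xi$, $\bar u=u+t'(0,\xi)$, and $\kappa=1$. Then $r=O(1)$, so the error and the cost are $O(\de)$.

{\it Step 2. Proof of} (b) {\it and} (c). Let $\xi\in\EE_2$. Take $\eta=0$, $\kappa=\de^{-1}$, and
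$$\bar v=v-t'K\xi,\qquad\bar\te=\de^{-1}\xi+\te-t'L_2\xi-B\bigl(t'v-\tfrac12t'^2K\xi,\xi\bigr).$$
The terms of order $\de^{-1}$ cancel in the residual, so $r=O(1)$ and $d=O(\de)$. Thus the error in $H^k$ is $O(\de^{1/2})$ and the cost is $O(\de)$. Since $\xi\in\EE_2$, we may add $(0,\de^{-1}\xi)$ before this trajectory and subtract it afterwards. By (P1) and (P2),
$$u\leadsto M_\xi(u):=\bigl(v-K\xi,\ \te-L_2\xi-B(v-\tfrac12K\xi,\xi)\bigr).$$
This implies (c). A direct computation gives
$$M_{-\xi-\xi'}\circ M_{\xi'}\circ M_\xi(u)=u+\tfrac12\bigl(0,\bb_2(\xi,\xi')\bigr).$$
Replacing $\xi$ by $2\la\xi$, we obtain (b).

{\it Step 3. Proof of} (d). Let $\zeta\in\EE_1$. Take $\eta=0$, $\kappa=1$, and
$$\bar u=\bigl(\de^{-1/2}\zeta+v-t'\Pi B(\zeta,\zeta),\ \te\bigr).$$
Now $r=O(\de^{-1/2})$, so the error and the cost are $O(\de^{1/2})$. As in Step~2, we conclude that $u\leadsto u-(\Pi B(\zeta,\zeta),0)$. Apply this to $\epsilon^{-1}\zeta-\la\epsilon\zeta'$ in place of $\zeta$. The velocity changes by
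$$-\epsilon^{-2}\Pi B(\zeta,\zeta)+\la\bb_1(\zeta,\zeta')-\la^2\epsilon^2\Pi B(\zeta',\zeta').$$
The first term is a free direction and can be removed. It remains to let $\epsilon\to0$.
\end{proof}

In Section~\ref{S:5}, we derive from this lemma the following result.

\begin{proposition}\label{P:2.3}
The space $\EE$ contains $\NN\times\VV_2$, where
$$\NN=\{v\in\VV_1:\ P\gamma_0v=P\gamma_1v=0\}.$$
\end{proposition}

\subsection{Proof of Theorem \ref{T:2.1}}

{\it Step 1. Tracking.} Let $\bar u:[0,\tau]\to\VV$ be a smooth curve such that $e(t)=\dot{\bar u}+A(\bar u)-h$ belongs to $\EE$ for all $t$. We claim that
\begin{equation}\label{2.2}
\bar u(0)\overset{\tau,J(\bar u)}\leadsto\bar u(\tau).
\end{equation}
Let $t_i=i\tau/N$. Starting from $\bar u(0)$, solve \eqref{1.1} with $\eta=0$ on each interval $[t_i,t_{i+1}]$, and add $\int_{t_i}^{t_{i+1}}e\dd t\in\EE$ at its end. On this interval, the curve $\bar u(t)-\int_{t_i}^te$ has residual $O(N^{-1})$. By Proposition~\ref{P:1.1} with $\kappa=1$, the $H^k$-distances $d_i$ from our states to $\bar u(t_i)$ satisfy
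$$d_0=0,\qquad d_{i+1}\le e^{C/N}(d_i+CN^{-2}).$$
Hence, for large $N$, the construction is possible and stays within $O(N^{-1})$ of $\bar u$ on $[0,\tau]$. Properties (P1) and (P2) give \eqref{2.2}.

{\it Step 2. Extension from the lids.} Fix smooth even functions $\chi_j,\tilde\chi_j$ on $\T$ with zero mean, vanishing near $(1-j)\pi$, and such that
\begin{equation}\label{2.3}
\chi_j(z)=1,\qquad\tilde\chi_j(z)=\tfrac12(z-j\pi)^2\qquad\text{near }z=j\pi.
\end{equation}
The product of any of them with a smooth field on $\T^2$ belongs to $\VV_1$. Set $\bar u=(\bar v,0)$, where
$$\bar v=\sum_{j=0,1}\bigl(\chi_ja^j+\mu^{-1}\tilde\chi_jF^j\bigr).$$
Then $\gamma_j\bar v=a^j$ and $\mu\gamma_j\p_{zz}\bar v=F^j$. By \eqref{1.2} and Proposition~\ref{P:2.3}, we have $\dot{\bar u}+A(\bar u)-h\in\EE$ on every smooth piece. The jumps of $\bar u$ and the differences $\bar u(0)-u_0$ and $u_1-\bar u(T)$ also lie in $\NN\times\VV_2\subset\EE$. Step~1 now shows that
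$$u_0\overset{t,J(\bar u)}\leadsto\bar u(t)+u_1-\bar u(T)\qquad\text{for }t<T,$$
where $J(\bar u)$ is computed over $[0,T]$ and is bounded by the right-hand side of \eqref{2.1}. We conclude by (P3).\qed

\section{Controllability of the lid system}\label{S:3}

\subsection{Formulation of the result}

Fix $j$, and set $\hh=P\gamma_jh_1$ and $g=\curl\hh$. Let $\WW$ be the space of smooth divergence-free fields on $\T^2$, with arbitrary mean. If $a=\alpha+X$, where $\alpha\in\WW$ and $X$ is a gradient, then the equation $\LL_j(a)=0$ takes the form
\begin{equation}\label{3.1}
\dot\alpha+P\bigl(\rho(\alpha)(\alpha+X)^\bot\bigr)=\nu\Delta\alpha+\hh.
\end{equation}
We regard $X$ as a control, piecewise constant in time, with values in the smooth gradient fields. Equation \eqref{3.1} is the 2D Navier--Stokes system with additional affine terms of order at most one, so it has a unique global smooth solution for any initial state in $\WW$.

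\begin{theorem}\label{T:3.1}
Let $\alpha_0\in\WW$ and $T>0$, and assume that
$$R:=\|\rho(\alpha_0)\|_{L^1}+T\|g\|_{L^1}>0.$$
Then any $\alpha_1\in\WW$ with $\|\rho(\alpha_1)\|_{L^1}\le R$ is a limit in $\WW$ of values at time $T$ of solutions of \eqref{3.1} issued from $\alpha_0$.
\end{theorem}

We shall use an analogue of Proposition~\ref{P:1.1}. For smooth fields $y$ and $Z$,
$$P\bigl((\curl y)Z^\bot\bigr)=P\bigl(\lag Z,\nabla\rag y+y_1\nabla Z_1+y_2\nabla Z_2\bigr).$$
The usual commutator estimate therefore gives, for $y\in\WW$ and integer $k\ge3$,
\begin{equation}\label{3.2}
|\lag(\curl y)Z^\bot,y\rag_k|\le C\|Z\|_{k+1}\|y\|_k^2,\qquad|\lag(\curl y)y^\bot,y\rag_k|\le C\|y\|_k^3.
\end{equation}
Let $\alpha$ solve \eqref{3.1} on $[0,\tau]$, and let $\bar\alpha$ solve it up to a residual $r$. Then $y=\alpha-\bar\alpha$ satisfies
$$\dot y+P\bigl((\curl y)(\bar\alpha+X+y)^\bot+\rho(\bar\alpha)y^\bot\bigr)=\nu\Delta y-r.$$
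By \eqref{3.2} and the Gronwall inequality,
\begin{equation}\label{3.3}
\sup_{[0,\tau]}\|y\|_k\le\exp\Bigl(C\!\int_0^\tau\!(1+\|\bar\alpha\|_{k+1}+\|X\|_{k+1})\dd t\Bigr)\Bigl(\|y(0)\|_k+\int_0^\tau\!\|r\|_k\dd t\Bigr),
\end{equation}
provided that the right-hand side is less than $1$.

We write $\alpha\overset t\Rightarrow\alpha'$ if $\alpha'$ is a limit in $\WW$ of values at times $t_n\to t$ of solutions of \eqref{3.1} issued from $\alpha$. By \eqref{3.3}, this relation has properties (P1)--(P3), with the costs omitted.

\subsection{Transport and diffusion}

We identify $\alpha\in\WW$ with the pair $(\rho(\alpha),\int_{\T^2}\alpha)$. Then $\WW$ is the set of smooth elements of
$$\MM=\{(\rho,c):\ \rho\text{ is a finite signed measure on }\T^2,\ \rho(\T^2)=4\pi^2f,\ c\in\R^2\},$$
which we endow with the weak-$*$ topology. Let $\DD$ be the group of smooth diffeomorphisms $\Phi$ of $\R^2$ such that $\Phi-\mathrm{id}$ is $2\pi$-periodic. The formula
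\begin{equation}\label{3.4}
\Phi\cdot(\rho,c)=\Bigl(\Phi_*\rho,\ c-\int_{[0,2\pi)^2}(\Phi(x)-x)^\bot\rho(\mathrm dx)\Bigr),
\end{equation}
where $\Phi_*\rho$ is the image measure on $\T^2$, defines a continuous action of $\DD$ on $\WW$. Let $e^{\la X}\in\DD$ be the flow of a smooth periodic field $X$. Comparing curls and integrals, we see that $\beta(\la)=e^{\la X}\cdot\alpha$ solves
\begin{equation}\label{3.5}
\p_\la\beta+P\bigl(\rho(\beta)X^\bot\bigr)=0.
\end{equation}
In view of \eqref{3.2}, the map $\alpha\mapsto e^{\la X}\cdot\alpha$ is Lipschitz in $H^k$ with constant $\exp(C|\la|\,\|X\|_{k+1})$. Finally, set
$$S_t\alpha=e^{\nu t\Delta}\alpha+\int_0^te^{\nu\la\Delta}\hh\dd\la.$$
For $t>0$, the map $S_t$ is defined on $\MM$ and takes convergent sequences of $\MM$ to convergent sequences of $\WW$.

\begin{proposition}\label{P:3.2}
Let $\alpha\in\WW$. Then
\begin{itemize}
\item[\rm(a)] $\alpha\overset0\Rightarrow e^X\cdot\alpha$ for any smooth vector field $X$ on $\T^2$;
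\item[\rm(b)] $\alpha\overset t\Rightarrow S_t\alpha$ for any $t>0$.
\end{itemize}
\end{proposition}

\begin{proof}
{\it Step 1. Proof of} (a). We follow the scheme of~\cite{BP24}. By (P1) and (P2), the elements $\Phi\in\DD$ such that $\alpha\overset0\Rightarrow\Phi^{\pm1}\cdot\alpha$ for all $\alpha$ form a closed subgroup. Let $\mathfrak g$ be the set of fields whose flows lie in this subgroup.

If $\Psi_\epsilon=\mathrm{id}+\epsilon Z+o(\epsilon)$ in every $C^k$, then $(\Psi_{1/n})^n\to e^Z$ in $\DD$. This is the convergence of one-step schemes, applied to $\dot x=Z(x)$ and its variational equations. Taking for $\Psi_\epsilon$ the product $e^{\epsilon X}e^{\epsilon Y}$ or the group commutator of $e^{\sqrt\epsilon X}$ and $e^{\sqrt\epsilon Y}$, we see that $\mathfrak g$ is a closed Lie algebra.

Let $X$ be a gradient, and use the control $\de^{-1}X$ on $[0,\de]$. By \eqref{3.5}, the curve $\bar\alpha(t)=e^{(t/\de)X}\cdot\alpha$ has residual $O(1)$, and the exponent in \eqref{3.3} is bounded. The error is thus $O(\de)$, so $\mathfrak g$ contains all gradients. In its complexification, we have
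$$[me^{i\lag m,x\rag},ne^{i\lag n,x\rag}]=i\lag m,n\rag(n-m)e^{i\lag m+n,x\rag},\qquad m,n\in\Z^2.$$
The choice $n=-m$ gives the constant fields. For $l\ne0$, the choice $m=l^\bot$, $n=l-l^\bot$ gives $(l-2l^\bot)e^{i\lag l,x\rag}$, and hence $l^\bot e^{i\lag l,x\rag}$. So $\mathfrak g$ contains all trigonometric fields and, being closed, all smooth fields.

{\it Step 2. Proof of} (b). We use (a) to cancel the convection. Let $\tau=t/N$ and $\bar\alpha_i=S_{i\tau}\alpha$. Let $U_\tau$ be the time-$\tau$ map of \eqref{3.1} with $X=0$, and define
$$\alpha^{(0)}=\alpha,\qquad\alpha^{(i+1)}=e^{-\tau\bar\alpha_i}\cdot U_\tau(\alpha^{(i)}).$$
Then $\alpha\overset t\Rightarrow\alpha^{(N)}$. The curve
$$\beta_i(\la)=\bar\alpha_i+\la\bigl(\nu\Delta\bar\alpha_i+\hh-P(\rho(\bar\alpha_i)\bar\alpha_i^\bot)\bigr),\qquad\la\in[0,\tau],$$
solves \eqref{3.1} with $X=0$ up to a residual $O(\tau)$. By \eqref{3.5} and the Taylor formula, $e^{-\tau\bar\alpha_i}\cdot\beta_i(\tau)=\bar\alpha_{i+1}+O(\tau^2)$. From \eqref{3.3} and the Lipschitz bound above, the errors $d_i=\|\alpha^{(i)}-\bar\alpha_i\|_k$ satisfy $d_{i+1}\le e^{C\tau}(d_i+C\tau^2)$. Hence $\alpha^{(N)}\to S_t\alpha$ as $N\to\infty$.
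\end{proof}

\subsection{Rearrangement of the vorticity}

\begin{proposition}\label{P:3.3}
Let $\alpha=(\rho,c)\in\WW$ with $\rho\not\equiv0$, and let $\beta=(\sigma,c')\in\MM$ be such that $\|\sigma\|_{\rm var}\le\|\rho\|_{L^1}$. Then $\alpha\overset\tau\Rightarrow S_\tau\beta$ for any $\tau>0$. If $\beta\in\WW$, then $\alpha\overset0\Rightarrow\beta$.
\end{proposition}

\begin{proof}
Let $\DD_0\subset\DD$ be the group generated by the flows, and let $\mathcal O$ be the closure of $\DD_0\cdot\alpha$ in $\MM$. The weak-$*$ topology is metrizable on $\mathcal O$, since the total variation is bounded there. It suffices to prove that $\beta\in\mathcal O$. Indeed, if $\Phi_n\cdot\alpha\to\beta$ with $\Phi_n\in\DD_0$, then Proposition~\ref{P:3.2} gives $\alpha\overset\tau\Rightarrow S_\tau(\Phi_n\cdot\alpha)$, and these states converge to $S_\tau\beta$ in $\WW$. For smooth $\beta$, we then let $\tau\to0$.

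{\it Step 1. Borel maps.} Formula \eqref{3.4} defines $\Phi\cdot\alpha\in\MM$ for any bounded Borel map $\Phi:Q\to\R^2$, where $Q=[0,2\pi)^2$. Let us show that $\Phi\cdot\alpha\in\mathcal O$.

The element $\Phi\cdot\alpha$ is continuous with respect to bounded almost everywhere convergence of $\Phi$. We may therefore assume that $\Phi$ is constant on each square of the grid of side $2\pi/N$, with values that are pairwise distinct modulo $2\pi\Z^2$.

Consider the set of $N^2$-tuples of points of $\R^2$ that are pairwise distinct modulo $2\pi\Z^2$. It is connected, as the complement of a locally finite union of affine subspaces of codimension two. The orbits of $\DD_0$ in this set are open, because each point can be moved separately by a localized field. Thus there is only one orbit, and we can choose $\Psi\in\DD_0$ that takes the centre of each square to the value of $\Phi$ on that square.

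The flow of $X=(\sin Nx_1,\sin Nx_2)$ contracts each open square to its centre. Hence $\Psi\circ e^{\la X}\to\Phi$ boundedly almost everywhere on $Q$ as $\la\to+\infty$.

{\it Step 2. Choice of the map.} Since $\rho$ and $\sigma$ have the same total mass,
$$\|\rho^\pm\|_{L^1}=\|\sigma^\pm\|_{\rm var}+\epsilon,\qquad\epsilon=\tfrac12(\|\rho\|_{L^1}-\|\sigma\|_{\rm var})\ge0.$$
A non-atomic finite measure on $Q$ can be sent by a Borel map to any positive measure on $Q$ of the same mass. The measures $\rho^\pm$ are non-atomic and are carried by disjoint sets. So there is a Borel map $\Phi:Q\to Q$ with $\Phi_*\rho^\pm=\sigma^\pm+\epsilon\de_0$, and then $\Phi_*\rho=\sigma$.

It remains to adjust the second component. Adding $2\pi n\mathbb I_E$ to $\Phi$, with $n\in\Z^2$ and $E\subset Q$, does not change $\Phi_*\rho$ and changes the second component by $-2\pi n^\bot\int_E\rho$. As $\rho\not\equiv0$, the numbers $\int_E\rho$ fill a non-trivial interval containing $0$. Two such modifications, one in each coordinate direction, produce any vector of $\R^2$. We thus achieve $\Phi\cdot\alpha=\beta$.
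\end{proof}

\subsection{Proof of Theorem \ref{T:3.1}}

{\it Step 1. Growth at the maximal rate.} Let $t,\epsilon>0$. We construct $\beta\in\WW$ such that $\alpha_0\overset t\Rightarrow\beta$ and
\begin{equation}\label{3.6}
0\le\|\rho(\alpha_0)\|_{L^1}+t\|g\|_{L^1}-\|\rho(\beta)\|_{L^1}\le\epsilon.
\end{equation}
Choose a smooth function $\psi:\T^2\to[-1,1]$, equal to $\pm1$ near some points $x_\pm$, such that $t\int\psi g\ge t\|g\|_{L^1}-\epsilon/2$. Let $\tau=t/N$ and $\beta_0=\alpha_0$. Given $\beta_i=(\rho_i,c_i)$, set
$$\beta_{i+1}=S_\tau\bigl(\|\rho_i^+\|_{L^1}\de_{x_+}-\|\rho_i^-\|_{L^1}\de_{x_-},\ c_i\bigr).$$
Then $\beta_i\overset\tau\Rightarrow\beta_{i+1}$ by Proposition~\ref{P:3.3}, or by Proposition~\ref{P:3.2}(b) if $\rho_i\equiv0$. The numbers $m_i=\|\rho_i\|_{L^1}$ satisfy $m_{i+1}\le m_i+\tau\|g\|_{L^1}$. On the other hand, $(e^{\nu\tau\Delta}\psi)(x_\pm)=\pm1+O(\tau^2)$, so
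$$m_{i+1}\ge\int\psi\rho_{i+1}\ge(1-C\tau^2)m_i+\tau\int\psi g-C\tau^2.$$
Summing in $i$, we obtain \eqref{3.6} with $\beta=\beta_N$ for large $N$.

{\it Step 2. Conclusion.} By Step~1, there are times $t_n<T$ tending to $T$ and states $\beta^n$ such that $\alpha_0\overset{t_n}\Rightarrow\beta^n$ and $R_n:=\|\rho(\beta^n)\|_{L^1}\to R$. Note that $R_n\ge4\pi^2|f|$ and
$$\|\rho(\la\alpha_1)\|_{L^1}\le\la R+(1-\la)4\pi^2|f|,\qquad\la\in[0,1].$$
Hence there are $\la_n\to1$ such that $\|\rho(\la_n\alpha_1)\|_{L^1}\le R_n$. For large $n$ we have $R_n>0$, and Proposition~\ref{P:3.3} gives $\beta^n\overset0\Rightarrow\la_n\alpha_1$. Properties (P2) and (P3) complete the proof.\qed

\section{Attainable set and cost of control}\label{S:4}

\subsection{Proof of Theorem A}

For $s>1/2$, the traces $\gamma_j$ are bounded from $H^s$ to $L^2(\T^2)$. Consequently, the functionals $\Gamma_j$ are weakly lower semicontinuous, and the sets $\BB^s_T$ and $\RR_T^s$ are weakly closed. We denote by $\BB_T$ and $\RR_T$ their intersections with $\VV$.

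\begin{lemma}\label{L:4.1}
If $s>1/2$, then $\BB_T$ is dense in $\BB_T^s$ and $\RR_T$ is dense in $\RR_T^s$. If $0\le s\le1/2$, then $\RR_T$ is dense in $H^s$.
\end{lemma}

\begin{proof}
Let $s>1/2$. Convolution in $x$ with a smooth probability density does not increase $\Gamma_j$ and preserves the integrals of the traces. So it suffices to approximate an element $u$ obtained in this way by smooth states with the same traces of the velocity. Let $u^n$ be mollifications of $u$ in $z$ by even kernels. Then $u^n\to u$ in $H^s$ and $\gamma_jv^n\to\gamma_jv$ in $C^\infty(\T^2)$. We add $\sum_j\chi_j\gamma_j(v-v^n)$ to $v^n$, with $\chi_j$ as in \eqref{2.3}.

Now let $s\le1/2$ and $u\in\VV$. The functions
$$\chi_0^n(z)=\Bigl(\sum_{p=1}^n\frac1p\Bigr)^{-1}\sum_{p=1}^n\frac{\cos2pz+\cos(2p+1)z}{2p},\qquad\chi_1^n(z)=\chi^n_0(z-\pi)$$
are even, have zero mean, satisfy $\chi_j^n(i\pi)=\de_{ij}$, and tend to zero in $H^{1/2}(\T)$. Adding $\sum_j\chi_j^n\gamma_j(v_0+Th_1-v)$ to $v$, we obtain states that converge to $u$ in $H^s$ and whose velocities have the same traces as $v_0+Th_1$. These states belong to $\RR_T$.
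\end{proof}

Let $\mu=0$. By Lemma~\ref{L:1.2}, $\aA_T\subset\RR_T$. In view of Lemma~\ref{L:4.1}, it remains to show that any $u_1\in\RR_T$ lies in the closure of $\aA_T$ in $\VV$.

On a non-degenerate lid, Theorem~\ref{T:3.1} provides curves $a^j_n=\alpha+X$ such that
$$\LL_j(a_n^j)=0,\qquad Pa_n^j(0)=P\gamma_jv_0,\qquad Pa_n^j(T)\to P\gamma_jv_1.$$
On a degenerate lid, $f=0$ and the fields $P\gamma_jv_0$, $P\gamma_jh_1$, $P\gamma_jv_1$ are constant. The curve $a_n^j=P\gamma_j(v_0+th_1)$ then has the same three properties, by the definition of $\RR_T$. Theorem~\ref{T:2.1} shows that the states
\begin{equation}\label{4.1}
u_1+\Bigl(\sum_j\chi_jP\bigl(a_n^j(T)-\gamma_jv_1\bigr),\,0\Bigr)
\end{equation}
belong to the closure of $\aA_T$. They converge to $u_1$, and the theorem is proved.\qed

\subsection{Proof of Theorem B}

{\it Step 1. Density and the upper bound in} (c). We may assume that $u_1\in\VV$, after a small change of $u_1$ and $\e$. Apply Theorem~\ref{T:2.1} to the curves $a^j=\gamma_j\bigl(v_0+\frac tT(v_1-v_0)\bigr)$, which do not depend on $\mu$. We obtain the density of $\aA_T$ and the bound $\mathcal C(\mu)\le C(1+\mu^{-1})$.

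{\it Step 2. Proof of} (a). By Theorem~A, there is a trajectory $\bar u$ of the system with $\mu=0$ such that $\bar u(0)=u_0$ and $\|\bar u(T)-u_1\|_s<\e$. For $\mu>0$ and the same control, its residual is $(-\mu\p_{zz}\bar v,0)$. Proposition~\ref{P:1.1} with $k\ge\max(s,4)$ shows that the corresponding trajectories converge to $\bar u$ in $C([0,T],H^k)$ as $\mu\to0$.

{\it Step 3. Lower bounds.} Let $\mu_n\to0$, and let $u^n$ be trajectories with $\mu=\mu_n$ such that $u^n(0)=u_0$ and $\|u^n(T)-u_1\|_s<\e$. Along a subsequence, $u^n(T)$ converges weakly in $H^s$ to some $u'$ with $\|u'-u_1\|_s\le\e$.

If $\mu_nJ(u^n)\to0$, then $u'\in\BB^s_T$ by \eqref{1.3}, so $d_\BB\le\e$. If $\mu_n^{1/2}J(u^n)\to0$, then $u'\in\RR_T^s$ by \eqref{1.3} and \eqref{1.4}, so $d_\RR\le\e$. This proves the lower bounds in (c) and (b).

{\it Step 4. Upper bound in} (b). By Lemma~\ref{L:4.1}, we may assume that $u_1\in\BB_T$. On a non-degenerate lid, we take a curve with $\LL_j(a^j)=0$ given by Theorem~\ref{T:3.1} and correct the target slightly, as in \eqref{4.1}. This curve does not depend on $\mu$.

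Consider a degenerate lid, so that $f=0$. We shall create vorticity of size $\de$ and carry its positive part around the torus at speed $\de^{-1}$. Let $\sigma\in C^\infty(\T)$ have unit integral and support in $(0,1)$. Let $\varphi\in C^\infty(\T^2)$ be equal to $x_1$ on $[0,1]^2$ and to $0$ for $x_2\in[\pi,\pi+1]$. Set
$$\omega(\la,x)=\sigma(x_1-\la)\sigma(x_2)-\sigma(x_1)\sigma(x_2-\pi),\qquad X(\la,x)=\nabla\varphi(x_1-\la,x_2).$$
Then $\omega X=(\sigma(x_1-\la)\sigma(x_2),0)$, whence $\p_\la\omega+\diver(\omega X)=0$ and $\int\omega X=(1,0)$. If $\beta(\la)\in\WW$ has zero mean and curl $\omega(\la)$, it follows that $\p_\la\beta+P(\omega X^\bot)$ is the constant vector $(2\pi)^{-2}(0,1)$. We can multiply $\omega$ by a constant and exchange the two coordinates. Therefore, for any vector $\ell$ parallel to a coordinate axis, there are smooth $\la$-periodic curves $\beta$ in $\WW$ and $X$ in the space of gradients such that
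\begin{equation}\label{4.2}
\p_\la\beta+P\bigl((\curl\beta)X^\bot\bigr)=-\ell.
\end{equation}

Write the constant vector $P\gamma_j(v_1-v_0-Th_1)$ as a sum $\ell_1+\ell_2$ of two such vectors, and let $(\beta_i,X_i)$ be the corresponding curves. Split $[0,T]$ into two intervals $I_1,I_2$, and choose smooth functions $\vartheta_i$ with unit integral and support in the interior of $I_i$. Define
$$a^j(t)=P\gamma_j(v_0+th_1)+\sum_{i=1,2}\Bigl(\ell_i\int_0^t\vartheta_i+\de\,\vartheta_i(t)\beta_i(t/\de)+\de^{-1}\mathbb I_{I_i}(t)X_i(t/\de)\Bigr).$$
The curve $Pa^j$ is continuous and joins $P\gamma_jv_0$ to $P\gamma_jv_1$. On $I_i$, we have $\rho(a^j)=\de\vartheta_i\curl\beta_i$, and \eqref{4.2} gives
$$\LL_j(a^j)=\vartheta_i\bigl(\ell_i+\p_\la\beta_i+P((\curl\beta_i)X_i^\bot)\bigr)+O(\de)=O(\de).$$
By \eqref{2.1}, $\mathcal C(\mu)\le C(\de^{-1}+\de\mu^{-1})$ for $\de\in(0,1)$. It remains to take $\de=\mu^{1/2}$.\qed

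\section{Saturation}\label{S:5}

In this section, we prove Proposition~\ref{P:2.3}. The spaces $\EE_i$ are complexified, and $\bb_1,\bb_2$ are extended bilinearly. We write $\mathrm e_m=e^{i\lag m,x\rag}$ for $m\in\Z^2$.

\subsection{Saturation in the $\te$-component}

Let $E_m$ be the closed space of smooth odd functions $\varphi(z)$ such that $\mathrm e_m\varphi\in\EE_2$. We say that $m$ is {\it full} if $E_m$ contains all smooth odd functions. To prove that $\EE_2=\VV_2$, it suffices to show that every $m\in\Z^2$ is full.

For odd $\varphi$, we have $K(\mathrm e_m\varphi'')=-im\,\mathrm e_m\varphi'$ and $W(K(\mathrm e_m\varphi''))=-|m|^2\mathrm e_m\varphi$. Hence, by Lemma~\ref{L:2.2}(b), if $\varphi,\psi$ are odd, $\varphi''\in E_m$, and $\psi''\in E_n$, then
\begin{equation}\label{5.1}
\lag m,n\rag(\varphi'\psi''-\varphi''\psi')-|m|^2\varphi\psi'''+|n|^2\varphi'''\psi\in E_{m+n}.
\end{equation}
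Taking $n=0$ and $\psi''=\sin z$, we obtain, for odd $\varphi$ and $m\ne0$,
\begin{equation}\label{5.2}
\varphi''\in E_m\quad\Longrightarrow\quad\varphi\cos z\in E_m.
\end{equation}

{\it Step 1.} Let $|m|=1$. Then $\sin z\in E_m$. By \eqref{5.2}, the inclusion $\sin pz\in E_m$ implies $\sin(p+1)z+\sin(p-1)z\in E_m$. By induction, $m$ is full.

{\it Step 2.} For $|m|=1$ and $n=-m$, the function in \eqref{5.1} is $(\varphi''\psi-\varphi\psi'')'$. With $\varphi=\sin pz$, $p\ge2$, and $\psi=\sin z$, this gives
$$(p+1)\sin(p+1)z-(p-1)\sin(p-1)z\in E_0.$$
Since $\sin z,\sin2z\in E_0$, the vector $0$ is full.

{\it Step 3.} Let $m$ and $n$ be full, and let $l=m+n\neq0$. We show that $l$ is full, which will complete the argument.

Take $\chi,\chi_*\in C_0^\infty(0,\pi)$ with $\chi_*=1$ near the support of $\chi$. Let $\varphi$ and $\psi$ be the odd extensions of $\chi e^{iNz}$ and $\chi_*e^{-iNz}$. On $(0,\pi)$, the function in \eqref{5.1} is a polynomial in $N$ with smooth coefficients, and its leading term is
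$$-iN^3\bigl(2\lag m,n\rag+|m|^2+|n|^2\bigr)\chi=-iN^3|l|^2\chi.$$
Dividing by $N^3$ and letting $N\to\infty$, we see that $E_l$ contains all odd functions vanishing near $0$ and $\pi$.

Next we construct, for each $q\ge0$, a function $\varphi_q\in E_l$ that vanishes near $\pi$ and has a zero of exact order $2q+1$ at $0$. Put $\varphi_{-1}=0$. Given $\varphi_{q-1}$, choose an odd function $\varphi$ that vanishes near $\pi$, has a zero of exact order $2q+1$ at $0$, and satisfies $\varphi''=\varphi_{q-1}$ near $0$. Then $\varphi''-\varphi_{q-1}$ vanishes near $0$ and $\pi$, so $\varphi''\in E_l$. By \eqref{5.2}, we can take $\varphi_q=\varphi\cos z$. The same construction applies with $0$ and $\pi$ interchanged.

Thus any smooth odd function is, modulo $E_l$, a function that vanishes at $0$ and $\pi$ to any prescribed order $k+1$. The latter is a $C^k$-limit of odd functions vanishing near these points. Since $k$ is arbitrary and $E_l$ is closed, $l$ is full.

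\subsection{Saturation in the $v$-component}

By Lemma~\ref{L:2.2}(c), $\EE_1$ contains $K\VV_2$. This is the space of fields $\nabla\phi$, where $\phi$ is smooth, even in $z$, and has zero vertical mean. Equivalently, it consists of the projections $\Pi\nabla\phi$ with $\phi$ smooth and even.

{\it Step 1.} Let $\zeta=m\sin(\lag m,x\rag+c)\varphi'(z)\in K\VV_2$, where $\varphi$ is real and odd and $c\in\R$. Then
$$B(\zeta,\zeta)=\tfrac12|m|^2m\sin(2\lag m,x\rag+2c)\,(\varphi'^2-\varphi\varphi'')$$
is a horizontal gradient, so $\Pi B(\zeta,\zeta)\in\EE_1$. By Lemma~\ref{L:2.2}(d) and bilinearity, $\bb_1(\zeta,\zeta')\in\EE_1$ for
$$\zeta=m\,\mathrm e_m\cos pz,\qquad\zeta'=n\,\mathrm e_n\cos z,\qquad p\ge1.$$
For these fields, $\lag\zeta,\nabla\rag\zeta'+\lag\zeta',\nabla\rag\zeta$ is a gradient, and
$$W(\zeta)\p_z\zeta'+W(\zeta')\p_z\zeta=\frac ip\bigl(|m|^2n+p^2|n|^2m\bigr)\mathrm e_{m+n}\sin z\sin pz.$$
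For $l\ne0$, take $m=l^\bot$ and $n=l-l^\bot$. The vector in brackets is then $|l|^2(l+(2p^2-1)l^\bot)$, and the part parallel to $l$ contributes a gradient. For $n=-m$, the vector is $(p^2-1)|m|^2m$. We conclude that $\EE_1$ contains the fields
\begin{equation}\label{5.3}
l^\bot\mathrm e_l\sin z\sin pz\quad(l\ne0,\ p\ge1),\qquad b\sin z\sin pz\quad(b\in\R^2,\ p\ge2).
\end{equation}

{\it Step 2.} Let $v\in\NN$, and let $v'=Pv$, the projection being applied for each $z$. Then $v-v'\in K\VV_2$. The field $v'$ is even and vanishes on the lids, so $v'/\sin z$ is smooth, odd, and horizontally divergence-free. Expanding it in a Fourier series, we represent $v'$ as a series of fields \eqref{5.3} that converges in $C^\infty$. The term $b\sin^2z$ is absent because $v'$ has zero mean. Hence $v\in\EE_1$, and Proposition~\ref{P:2.3} is proved.\qed

\begin{remark}\label{R:5.1}
The saturating sequence of~\cite[Section~2.1]{BGN23} builds velocities from the fields $K\xi$ by linear combinations, $H^1$-limits, and the map $\zeta\mapsto\Pi B(\zeta,\zeta)$. The conditions $P\gamma_0\zeta=P\gamma_1\zeta=0$ hold for $\zeta=K\xi$ and are preserved by these operations, since $\lag a,\nabla\rag a$ is a gradient whenever $a$ is. Therefore, no space of temperature modes is $V$-saturating in the sense of~\cite[Definition~2.2]{BGN23}, where $V=H^1$. The directions that this sequence misses are supplied, for $\mu>0$, by the terms $\mu^{-1}\tilde\chi_jF^j$ in the proof of Theorem~\ref{T:2.1}.
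\end{remark}

\section{Proof of Proposition \ref{P:1.1}}\label{S:6}

For $v\in\VV_1$, the field $U=(v,W(v))$ is divergence-free on $\T^3$, and $\|U\|_k\le C(\|v\|_k+\|\nabla v\|_k)$. The standard product and commutator inequalities (see~\cite[Lemma~3.4]{MB02}) and an integration by parts in $x$ give, for $k\ge4$,
\begin{align}
|\lag B(v,\phi),\phi\rag_k|&\le C\bigl(\|U\|_3\|\phi\|_k+\|U\|_k\|\phi\|_3\bigr)\|\phi\|_k,\label{6.1}\\
\|B(v,\phi)\|_k&\le C\|U\|_k\|\phi\|_{k+1},\label{6.2}\\
|\lag K\te,v\rag_k|&\le C\|\te\|_k\|\nabla v\|_k.\label{6.3}
\end{align}
The projection $\Pi$ is orthogonal in every $H^k$, and the Coriolis term is skew-symmetric. The terms containing $\mu,\nu_2,\mu_2$ have the good sign and will be dropped.

{\it Step 1. Local existence.} By \eqref{6.1}, \eqref{6.3}, and the Young inequality, smooth solutions and their Fourier--Galerkin approximations satisfy
$$\frac{\mathrm d}{\mathrm dt}\|u\|_k^2+\nu\|\nabla v\|_k^2\le C(1+\|u\|_4^2)\|u\|_k^2+\|h+(0,\eta)\|_k^2$$
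for every $k\ge4$. The usual compactness argument yields a local $\VV$-valued solution, which can be continued as long as $\|u\|_4$ remains bounded.

{\it Step 2. Estimate for the difference.} The function $y=(y_1,y_2)=u-\bar u$ solves
\begin{gather*}
\dot y_1-\nu\Delta y_1-\mu\p_{zz}y_1+\Pi\bigl(B(\bar v+y_1,y_1)+B(y_1,\bar v)+fy_1^\bot\bigr)+Ky_2=-r_1,\\
\dot y_2+L_2y_2+B(\bar v+y_1,y_2)+B(y_1,\bar\te)=-r_2.
\end{gather*}
We take the $H^k$ scalar products with $y_1$ and $\kappa^{-1}y_2$, and set $Y=|y|_\kappa$ and $D=\|\nabla y_1\|_k$. Since $\|y_2\|_k\le\kappa^{1/2}Y$, inequalities \eqref{6.1}--\eqref{6.3} give
\begin{align*}
|\lag B(\bar v+y_1,y_1),y_1\rag_k|+\kappa^{-1}|\lag B(\bar v+y_1,y_2),y_2\rag_k|&\le C(\|\bar v\|_{k+1}+Y+D)Y^2,\\
|\lag B(y_1,\bar v),y_1\rag_k|&\le C\|\bar v\|_{k+1}(Y+D)Y,\\
\kappa^{-1}|\lag B(y_1,\bar\te),y_2\rag_k|&\le C\kappa^{-1/2}\|\bar\te\|_{k+1}(Y+D)Y,\\
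|\lag Ky_2,y_1\rag_k|&\le C\kappa^{1/2}DY.
\end{align*}
Let $\Theta=\kappa^{1/2}+\|\bar v\|_{k+1}+\kappa^{-1/2}\|\bar\te\|_{k+1}\ge1$. As long as $Y\le1$, we obtain
$$\frac12\frac{\mathrm d}{\mathrm dt}Y^2+\nu D^2\le C\Theta(Y+D)Y+|r|_\kappa Y\le\nu D^2+C'\Theta^2Y^2+|r|_\kappa Y,$$
where $C'$ depends only on $k$ and $\nu$. With $C_k=3C'$, the Gronwall inequality yields $Y\le d$. Since $d<1$, a continuity argument shows that this bound holds on the whole interval of existence. By Step~1, the solution extends to $[0,\tau]$. Uniqueness follows from the same estimate with $r=0$.\qed

\end{document}
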